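# One Energy Inequality for Tikhonov-Regularized Second-Order Primal-Dual Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Zhang proved that a Tikhonov-regularized second-order primal-dual system converges to the minimum-norm saddle point of a bilinear problem, under a condition on the motion of the regularized saddle path. We give a short, self-contained proof of their theorem in its full generality. In logarithmic time, one inner product with the equation gives an energy inequality that holds at every reference point, whether or not it is a saddle point. The theorem follows by the product rule when this point moves along the regularized path. Fixing it at a solution gives both of their rate theorems. Letting it range over the whole space gives a further convergence criterion, which covers power-law regularization, where the path condition can fail.

**Keywords:** bilinear saddle point problem, inertial dynamics, Tikhonov regularization, minimum-norm solution

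## 1 Introduction

Inertial differential equations are continuous models of accelerated optimization methods. When a problem has many solutions, a vanishing Tikhonov term can steer the trajectory toward the one of least norm.

For the unconstrained minimization of a convex function $f$, Su, Boyd and Candès [13] obtained the rate $\mathcal O(t^{-2})$ with damping $\alpha/t$, $\alpha\ge3$. Attouch, Chbani and Riahi [1] studied the regularized equation
$$\ddot x+\frac{\alpha}{t}\dot x+\nabla f(x)+\epsilon(t)x=0.$$
Li, He and Xiao [7] recently proved convergence of its whole trajectory to the minimum-norm minimizer, in particular for $\epsilon(t)=t^{-r}$ with $0<r<2$. For linearly constrained problems, see Boţ and Nguyen [2] for unregularized dynamics, and Zhu, Hu and Fang [16] and Li and Xiao [8] for regularized ones.

Our subject is the saddle point problem
$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\ \mathcal L(x,y):=f(x)+\langle Kx,y\rangle-g(y).\tag{1}$$
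He, Hu and Fang [6] obtained gap estimates for unregularized dynamics with general coefficients. Sun, He and Long [14] combined slow damping with a Tikhonov term. Li and Xiao [9] proved minimum-norm selection for a different system, with Hessian-driven damping.

The closest work is that of Zhang and Zhang [15]. With $\mathcal L_t(x,y):=\mathcal L(x,y)+\frac{\epsilon(t)}2(\|x\|^2-\|y\|^2)$, they introduced
$$\begin{cases}\ddot x+\alpha(t)\dot x+\beta(t)\nabla_x\mathcal L_t(x,\,y+\theta t\dot y)=0,\\ \ddot y+\alpha(t)\dot y-\beta(t)\nabla_y\mathcal L_t(x+\theta t\dot x,\,y)=0.\end{cases}\tag{GTRD}$$
Their main result [15, Theorem 4.1] is strong convergence to the minimum-norm saddle point. It is accompanied by two rate theorems [15, Theorems 3.1 and 3.2]. Each of the three has its own Lyapunov calculation in the primal and dual variables.

This paper makes three contributions.

1. We prove the main theorem of [15] from Lemmas 2.1 and 2.2 below, both proved in a few lines. The argument needs no separate primal and dual estimates, no strong convexity-concavity inequalities for $\mathcal L_t$, and no integrating factor. The tracking error is a summand of the energy, so no separate lower bound is needed either.
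2. We deduce both rate theorems from the same Lemma 2.2, so the equation enters an energy calculation only once. One hypothesis of [15, Theorem 3.2] turns out to be unnecessary.
3. We use the freedom in the reference point to prove a convergence criterion that does not involve the regularized path.

Several ingredients are borrowed. On the regularized path our energy equals that of [15] multiplied by $\theta^2t^2$, and the final completion of squares is also theirs. The simplification lies in doing the calculation at an arbitrary fixed point and accounting for its motion afterwards. Splitting the saddle operator into a gradient and a skew-symmetric part, with a Bregman energy, follows Chen and Wei [4]. Changes of time are standard, and a related one appears in [8]. Lemma 2.1 is classical and goes back to Browder [3].

Section 2 proves the two lemmas. Section 3 derives the rates. Section 4 treats strong convergence, and its main theorem can be read directly after Section 2. Section 5 concludes.

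## 2 Preliminaries and Well-Posedness

This section fixes the hypotheses, rewrites the system, and proves the energy inequality.

### 2.1 The Saddle Point Problem and Its Regularized Form

The following standing assumption is that of [15].

**Assumption 2.1.** The functions $f,g$ are convex with Lipschitz gradients, $K\in\mathbb R^{m\times n}$, and the closed convex set $\Omega$ of saddle points of (1) is nonempty. The constants $\theta,t_0$ are positive. The functions $\alpha,\beta,\epsilon$ are positive and $C^1$ on $[t_0,\infty)$, and $\epsilon$ is nonincreasing with limit $0$.

We also use their coefficient conditions, required for all $t\ge t_0$:
$$1+\theta-\theta t\alpha\le0,\tag{$\mathcal K_1$}$$
$$(2\theta-1)\beta+\theta t\dot\beta\le0,\tag{$\mathcal K_2$}$$
$$\alpha+t\dot\alpha\le t\beta\epsilon.\tag{$\mathcal K_3$}$$
A superscript $+$ denotes the strict inequality.

For $z=(x,y)$, put
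$$F(z):=f(x)+g(y),\qquad Sz:=(K^*y,-Kx),\qquad A:=\nabla F+S.$$
Since $\langle Sz,z\rangle=0$, the Lipschitz map $A$ is monotone. The optimality conditions give $\Omega=A^{-1}(0)$. Let $\hat z:=\operatorname{Proj}_\Omega0$.

The saddle point $z_t=(x_t,y_t)$ of $\mathcal L_t$ is the solution of
$$Az_t+\epsilon(t)z_t=0.\tag{2}$$
It exists and is unique because $z\mapsto z-\lambda(Az+\epsilon(t)z)$ is a contraction for small $\lambda>0$.

**Lemma 2.1.** *The path $t\mapsto z_t$ is locally Lipschitz, $\|z_t\|\le\|\hat z\|$, and $z_t\to\hat z$ as $t\to\infty$.*

*Proof.* Monotonicity of $A$ at $z_t$ and $\hat z$ gives $\langle z_t,z_t-\hat z\rangle\le0$, so $\|z_t\|\le\|\hat z\|$. By (2), every cluster point of $z_t$ lies in $\Omega$. Its norm is at most $\|\hat z\|$, so it equals $\hat z$.

Monotonicity at $z_t$ and $z_\tau$ gives $\langle\epsilon(t)z_t-\epsilon(\tau)z_\tau,z_t-z_\tau\rangle\le0$. Hence $\epsilon(t)\|z_t-z_\tau\|\le|\epsilon(t)-\epsilon(\tau)|\,\|\hat z\|$, which proves the Lipschitz property. ∎

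### 2.2 Well-Posedness and the Energy Inequality

In this notation, (GTRD) reads
$$\ddot z+\alpha\dot z+\beta\big(\nabla F(z)+Sw+\epsilon z\big)=0,\qquad w:=z+\theta t\dot z.$$
The vector field is continuous, and it is globally Lipschitz in $(z,\dot z)$ uniformly on compact time intervals. By the Cauchy–Lipschitz theorem, each initial condition determines a unique global solution, which is $C^2$. Fix such a solution.

A prime will denote differentiation in the logarithmic time $s=\theta^{-1}\log t$. Functions keep their argument $t$, and we write
$$h':=\theta t\,\dot h,\qquad \int h\,ds:=\int_{t_0}^t h(\tau)\,\frac{d\tau}{\theta\tau}.$$
Set
$$a:=\theta t\alpha-\theta-1,\qquad b:=\theta^2t^2\beta,\qquad c:=b\epsilon.$$
Since $\theta^2t^2\ddot z=z''-\theta z'$, multiplying the equation by $\theta^2t^2$ gives
$$w=z+z',\qquad w'=-az'-b\big(\nabla F(z)+Sw\big)-cz.\tag{3}$$
We have $a'=\theta^2t(\alpha+t\dot\alpha)$ and $b'=\theta^2t^2(2\theta\beta+\theta t\dot\beta)$. Thus $(\mathcal K_1)$, $(\mathcal K_2)$, $(\mathcal K_3)$ are, in order,
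$$a\ge0,\qquad b'\le b,\qquad a'\le c.\tag{4}$$
Because $\epsilon'\le0$, they also imply $c'\le c$.

For any point $q\in\mathbb R^{n+m}$, define
$$D_q:=F(z)-F(q)-\langle\nabla F(q),z-q\rangle\ge0,$$
$$V_q:=bD_q+\frac{a+c}2\|z-q\|^2+\frac12\|w-q\|^2.$$

**Lemma 2.2.** *For every fixed $q$, with $u:=z-q$,*
$$V_q'\le-(b-b')D_q-\frac{(c-a')+(c-c')}2\|u\|^2-a\|z'\|^2-b\langle Aq+\epsilon q,\,w-q\rangle.\tag{5}$$

*Proof.* Let $d:=\nabla F(z)-\nabla F(q)$. By (3),
$$w'+az'+bd+cu=-bS(w-q)-b(Aq+\epsilon q).$$
Take the inner product with $w-q=u+z'$. The term containing $S$ vanishes. Since $\langle d,z'\rangle=D_q'$ and $\langle u,z'\rangle=\frac12(\|u\|^2)'$, we obtain
$$\tfrac12(\|w-q\|^2)'+bD_q'+\tfrac{a+c}2(\|u\|^2)'=-b\langle d,u\rangle-c\|u\|^2-a\|z'\|^2-b\langle Aq+\epsilon q,w-q\rangle.$$
Adding $b'D_q+\frac{a'+c'}2\|u\|^2$ to both sides turns the left side into $V_q'$. Finally, convexity gives
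$$\langle d,u\rangle-D_q=F(q)-F(z)-\langle\nabla F(z),q-z\rangle\ge0.\qquad∎$$

## 3 Asymptotic Convergence

Here the reference point is a solution $q=(x^*,y^*)\in\Omega$. Then $\nabla F(q)=-Sq$, so $D_q$ is the primal-dual gap
$$G(t):=\mathcal L(x(t),y^*)-\mathcal L(x^*,y(t)).$$
One estimate covers both decay regimes of [15]. It involves
$$I(t):=\int_{t_0}^t\tau\beta(\tau)\epsilon(\tau)\,d\tau=\frac1\theta\int c\,ds.$$

**Theorem 3.1.** *Under Assumption 2.1 and $(\mathcal K_1)$–$(\mathcal K_3)$, each of the quantities*
$$t^2\beta G,\qquad t^2\beta\epsilon\|z\|^2,\qquad \|z\|^2,\qquad t^2\|\dot z\|^2,$$
$$\int_{t_0}^t\tau\big((1-2\theta)\beta-\theta\tau\dot\beta\big)G\,d\tau,\qquad \int_{t_0}^t\tau\big(\tau\alpha-1-\tfrac1\theta\big)\|\dot z\|^2\,d\tau$$
*is $\mathcal O(1+I(t))$. The same holds with $\|\nabla F(z)-\nabla F(q)\|^2$ in place of $G$.*

*Proof.* Let
$$E:=V_q+c\langle q,u\rangle+\tfrac c2\|q\|^2=bG+\tfrac c2\|z\|^2+\tfrac a2\|u\|^2+\tfrac12\|w-q\|^2.$$
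As $Aq=0$, inequality (5) becomes
$$E'\le-(b-b')G-a\|z'\|^2-\tfrac{c-a'}2\|u\|^2-\tfrac{c-c'}2\|z\|^2+\tfrac c2\|q\|^2.$$
By (4), integration gives
$$E(t)+\int\big((b-b')G+a\|z'\|^2\big)ds\le E(t_0)+\tfrac\theta2\|q\|^2I(t).$$
This bounds the first two quantities, both integrals, and $\|w-q\|^2$.

The identity $(t^{1/\theta}u)'=t^{1/\theta}(w-q)$ shows that $u(t)$ is a weighted average of $u(t_0)$ and the values of $w-q$ on $[t_0,t]$. Since $I$ is increasing, the bound passes to $\|u\|^2$, and then to $\theta^2t^2\|\dot z\|^2=\|w-z\|^2$.

The last assertion follows from $\|\nabla F(z)-\nabla F(q)\|^2\le2LD_q$, which holds for every convex $F$ with $L$-Lipschitz gradient [11, Theorem 2.1.5]. ∎

### 3.1 Case $\int_{t_0}^\infty t\beta\epsilon\,dt<\infty$

Now $I$ is bounded. Hence the trajectory is bounded, the integrals above converge, and
$$G=\mathcal O\Big(\frac1{t^2\beta}\Big),\qquad\|\dot z\|=\mathcal O\Big(\frac1t\Big),\qquad\|\nabla F(z)-\nabla F(q)\|=\mathcal O\Big(\frac1{t\sqrt\beta}\Big).$$
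These are the conclusions of [15, Theorem 3.1].

### 3.2 Case $\int_{t_0}^\infty t^{-1}\beta\epsilon\,dt<\infty$

By dominated convergence, $t^{-2}I(t)=\int_{t_0}^t(\tau/t)^2\,\tau^{-1}\beta\epsilon\,d\tau\to0$. Therefore
$$\beta G\to0,\qquad\dot z\to0,\qquad\sqrt\beta\,\|\nabla F(z)-\nabla F(q)\|\to0.$$
This contains [15, Theorem 3.2]. The hypothesis $\inf a>0$, imposed there to obtain $\dot z\to0$, is not needed.

## 4 Strong Convergence of Trajectories

We now let the reference point follow the regularized path. As in [15], define
$$l:=\frac1{\theta t}\Big(\beta\epsilon-\dot\alpha-\frac\alpha t\Big),\qquad\Gamma:=\alpha-\frac{1+\theta}{\theta t},$$
$$P=(P_x,P_y):=-\beta S\dot z_t-\beta\dot\epsilon\,z_t+\frac{\alpha-t^{-1}}{\theta t}\dot z_t,\qquad \mathcal R:=\frac{\|P\|^2}{l}+\frac{\|\dot z_t\|^2}{2\theta^2t^2\Gamma}.$$
Under $(\mathcal K_1^+)$ and $(\mathcal K_3^+)$, the functions $\Gamma$ and $l$ are positive and continuous. By Lemma 2.1, $\mathcal R$ is then defined almost everywhere and is locally integrable.

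**Theorem 4.1** (Zhang and Zhang [15, Theorem 4.1]). *Let Assumption 2.1, $(\mathcal K_1^+)$, $(\mathcal K_2)$ and $(\mathcal K_3^+)$ hold. If $t^2\beta(t)\epsilon(t)\to\infty$ and*
$$\frac1{t^2\beta(t)\epsilon(t)}\int_{t_0}^t\tau^2\mathcal R(\tau)\,d\tau\to0,\tag{$\mathcal N_1$}$$
*then every solution of (GTRD) converges to the minimum-norm saddle point $\hat z$.*

*Proof.* Write $p:=z_t$, $u:=z-p$ and $W(t):=V_{z_t}(t)$. The functions $p$, $\nabla F(p)=-Sp-\epsilon p$ and $W$ are locally Lipschitz. By the product rule, $W'$ is almost everywhere the derivative with the reference point held fixed, plus the terms in which $p$ is differentiated.

In $D_p$, the two occurrences of $\langle\nabla F(p),p'\rangle$ cancel. Since $b(\nabla F(p))'=-bSp'-cp'-b\epsilon'p$, the additional terms are
$$-b\big\langle(\nabla F(p))',u\big\rangle-(a+c)\langle p',u\rangle-\langle p',u+z'\rangle=-\langle Q,u\rangle-\langle p',z'\rangle,$$
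where
$$Q:=-bSp'-b\epsilon'p+(1+a)p'=\theta^3t^3P.$$
At $q=p$, the last term of (5) vanishes by (2). Using $b'\le b$ and $c'\le c$, and completing two squares, we get
$$W'\le-\frac{c-a'}2\|u\|^2-\langle Q,u\rangle-a\|z'\|^2-\langle p',z'\rangle\le\frac{\|Q\|^2}{2(c-a')}+\frac{\|p'\|^2}{4a}.$$
Here $c-a'=\theta^3t^3l$, $a=\theta t\Gamma$ and $p'=\theta t\dot z_t$, so the right side equals $\frac12\theta^3t^3\mathcal R$. Thus $\dot W\le\frac12\theta^2t^2\mathcal R$. Since $W\ge\frac c2\|u\|^2$ by definition, integration gives
$$\|z(t)-z_t\|^2\le\frac{2\theta^{-2}W(t_0)+\int_{t_0}^t\tau^2\mathcal R(\tau)\,d\tau}{t^2\beta(t)\epsilon(t)}\longrightarrow0.$$
By Lemma 2.1, $z(t)\to\hat z$. ∎

The restriction $t_0\ge1$ made in [15] was not used. Their result for $\hat z=0$ needs only a fixed reference point.

**Corollary 4.1** ([15, Corollary 4.1]). *Let Assumption 2.1 and $(\mathcal K_1)$–$(\mathcal K_3)$ hold. If $\hat z=0$ and $t^2\beta\epsilon\to\infty$, then $z(t)\to0$.*

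*Proof.* Inequality (5) with $q=0$ gives $\frac c2\|z\|^2\le V_0(t)\le V_0(t_0)$. ∎

The remaining result goes beyond [15] and is not needed for the theorems above. It uses the projection property of $\hat z$, as in [5, 7, 9]. For problem (1), a vanishing gap does not by itself place cluster points in $\Omega$. We therefore apply Minty's argument [10] to a weighted average of $w$, as is customary in ergodic convergence proofs for monotone flows [12]. This is possible because (5) holds for every $q$.

**Theorem 4.2.** *Let Assumption 2.1 and $(\mathcal K_1)$–$(\mathcal K_3)$ hold. Suppose that, for some $M>0$,*
$$\int_{t_0}^t\tau\beta(\tau)\epsilon(\tau)\,d\tau\le Mt^2\beta(t)\epsilon(t)\qquad\text{for all }t\ge t_0.\tag{6}$$
*Then every solution of (GTRD) converges to $\hat z$.*

*Proof.* Put $m_b:=\int b\,ds$ and $m_c:=\int c\,ds$. Condition (6) says that $m_c'=c\ge(\theta/M)m_c$. Hence $m_c\to\infty$ and $c\to\infty$. Since $c=\epsilon b$ and $\epsilon\to0$, we also have $m_b\to\infty$ and $m_c=o(m_b)$.

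The bound on $t^2\beta\epsilon\|z\|^2$ in Theorem 3.1, together with (6), shows that $\rho:=\sup\|z\|$ is finite. For $h\in\{b,c\}$ we have $hw=(hz)'+(h-h')z$ with $h-h'\ge0$. Therefore
$$\Big\|\int hw\,ds\Big\|\le\rho\big(2h(t_0)+m_h\big).\tag{7}$$
In particular, $\bar w:=m_b^{-1}\int bw\,ds$ is bounded.

Integrating (5) gives, for every $q$,
$$\frac c2\|z-q\|^2+m_b\langle Aq,\bar w-q\rangle+\int c\,\langle q,w-q\rangle\,ds\le V_q(t_0).\tag{8}$$
By (7), the last integral is $o(m_b)$. So each cluster point $\zeta$ of $\bar w$ at infinity satisfies $\langle Aq,\zeta-q\rangle\le0$ for all $q$. Taking $q=\zeta-\lambda A\zeta$, dividing by $\lambda$ and letting $\lambda\downarrow0$ yields $A\zeta=0$. The projection inequality $\langle\hat z,\zeta-\hat z\rangle\ge0$ now gives
$$\liminf_{t\to\infty}\,\langle\hat z,\bar w-\hat z\rangle\ge0.$$

Fix $\delta>0$. The function $J:=\int b\,(\langle\hat z,w-\hat z\rangle+\delta)\,ds$ is eventually positive, so $J\ge-C_\delta$ on $[t_0,\infty)$ for some constant $C_\delta$. As $\epsilon'\le0$, integration by parts gives
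$$\int c\,\langle\hat z,w-\hat z\rangle\,ds+\delta m_c=\int\epsilon J'\,ds=\epsilon J-\int\epsilon'J\,ds\ge-C_\delta\,\epsilon(t_0).$$
Inserting this into (8) with $q=\hat z$, we obtain
$$\tfrac c2\|z-\hat z\|^2\le V_{\hat z}(t_0)+C_\delta\,\epsilon(t_0)+\delta m_c.$$
Thus $\limsup\|z-\hat z\|^2\le2\delta M/\theta$, and $\delta$ is arbitrary. ∎

**Example 4.1.** Let $t_0=1$, $\alpha(t)=\alpha_0/t$, $\beta(t)=t^\gamma$ and $\epsilon(t)=t^{-r}$, where
$$0<r<\gamma+2\le\frac1\theta\le\alpha_0-1.$$
Conditions $(\mathcal K_1)$–$(\mathcal K_3)$ hold, and (6) holds with $M=(\gamma+2-r)^{-1}$. So every trajectory converges to $\hat z$.

Theorem 4.1 does not give this, even when $1/\theta<\alpha_0-1$. Take $n=m=1$, $f(x)=\frac12(x-1)^2$, $g=0$ and $K=0$. Then $x_t=(1+\epsilon)^{-1}\ge\frac12$ is increasing, $l=\beta\epsilon/(\theta t)$, and $P_x\ge r\beta\epsilon/(2t)$. Hence $t^2\mathcal R\ge\frac14\theta r^2\,t\beta\epsilon$. The quotient in $(\mathcal N_1)$ therefore has lower limit at least $\theta r^2M/4>0$.

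**Remark 4.1.** Theorem 4.2 does not contain Theorem 4.1 either. Take $\hat z=0$, so that $\mathcal R=0$, and let $t_0=e$, $\alpha=4/t$, $\beta=1$, $\theta=\frac12$, $\epsilon=t^{-2}\log t$. Then Theorem 4.1 applies, while (6) fails.

## 5 Conclusion

In logarithmic time, the coefficient conditions for (GTRD) reduce to $a\ge0$, $b'\le b$ and $a'\le c$, and one inner product gives inequality (5) at every reference point. Moving that point along the regularized path proves the strong convergence theorem of Zhang and Zhang under their hypotheses. Fixed reference points give their two rate theorems, as well as minimum-norm convergence for power-law regularization.

## References

[1] H. Attouch, Z. Chbani, H. Riahi, Combining fast inertial dynamics for convex optimization with Tikhonov regularization, *J. Math. Anal. Appl.* 457 (2018), 1065–1094.

[2] R. I. Boţ, D.-K. Nguyen, Improved convergence rates and trajectory convergence for primal-dual dynamical systems with vanishing damping, *J. Differential Equations* 303 (2021), 369–406.

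[3] F. E. Browder, Existence and approximation of solutions of nonlinear variational inequalities, *Proc. Natl. Acad. Sci. USA* 56 (1966), 1080–1086.

[4] L. Chen, J. Wei, Accelerated gradient and skew-symmetric splitting methods for a class of monotone operator equations, arXiv:2303.09009.

[5] R. Cominetti, J. Peypouquet, S. Sorin, Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization, *J. Differential Equations* 245 (2008), 3753–3763.

[6] X. He, R. Hu, Y.-P. Fang, A second order primal-dual dynamical system for a convex-concave bilinear saddle point problem, *Appl. Math. Optim.* 89 (2024).

[7] H.-L. Li, X. He, Y.-B. Xiao, Strong convergence without an eventual ball condition: inertial Tikhonov dynamics and a proximal-gradient algorithm, arXiv:2612.10930.

[8] H.-L. Li, Y.-B. Xiao, Fast rates and strong convergence of Tikhonov-regularized mixed-order primal-dual dynamics for linearly constrained optimization without eventual ball conditions, arXiv:2609.06420.

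[9] H.-L. Li, Y.-B. Xiao, Tikhonov-regularized dynamics and inexact algorithms for nonlinear saddle-point problems, arXiv:2610.39133.

[10] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29 (1962), 341–346.

[11] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[12] J. Peypouquet, S. Sorin, Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time, *J. Convex Anal.* 17 (2010), 1113–1163.

[13] W. Su, S. Boyd, E. J. Candès, A differential equation for modeling Nesterov's accelerated gradient method: theory and insights, *J. Mach. Learn. Res.* 17 (2016), no. 153, 1–43.

[14] X. Sun, L. He, X.-J. Long, Tikhonov regularized inertial primal-dual dynamics for convex-concave bilinear saddle point problems, arXiv:2409.05301.

[15] B. Zhang, X. Zhang, Tikhonov-regularized second-order primal-dual dynamics for convex-concave bilinear saddle point problems, arXiv:2601.23120.

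[16] T.-T. Zhu, R. Hu, Y.-P. Fang, Fast convergence rates and trajectory convergence of a Tikhonov regularized inertial primal-dual dynamical system with time scaling and vanishing damping, arXiv:2404.14853.
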